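# The limit and sharp convergence rates of a smoothing trajectory for minimizing a sum of Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Qi, Sun and Zhou for minimizing a sum of Euclidean norms is built on a system of equations that has one solution for each value $t>0$ of a smoothing parameter. We determine the limit of this trajectory of solutions as $t\downarrow0$, and its rate of convergence, assuming only that the coefficient matrix has full row rank. The primal part tends to the solution of least norm with error $O(t\ln^2(1/t))$. The dual part tends to the lexicographic minimax dual solution with error $O(t\ln(1/t))$. Both orders are attained, and linear inequalities at the limit decide, for every instance, which logarithmic factors appear. In contrast, on a problem with $n$ variables the dual central path with barrier parameter $\tau$ can remain at a distance of order at least $\tau^{1/2^n}$ from the solution.

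## 1. Introduction

Let $A_1,\dots,A_m\in\mathbb R^{n\times d}$ and $b_1,\dots,b_m\in\mathbb R^d$. Put $A=[A_1,\dots,A_m]$ and $b^T=[b_1^T,\dots,b_m^T]$, and assume throughout that $A$ has rank $n$. We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x)=b_i-A_i^Tx, \tag{1.1}$$

and its dual

$$\max\{b^Tv:\ Av=0,\ \|v_i\|\le1,\ i=1,\dots,m\}. \tag{1.2}$$

These problems have a common optimal value $f^*$ and nonempty compact solution sets $X^*$ and $Y^*$; see [2,9]. Facility location and Steiner tree problems are the standard examples.

Following [10], Qi, Sun and Zhou [9] smooth the projection onto the unit ball by

$$p(t,s)=\frac{s}{q(t,s)},\qquad q(t,s)=t\ln\Big(e^{1/t}+e^{\sqrt{\|s\|^2+t^2}/t}\Big),\qquad t>0.$$

They apply Newton steps to the equations $t=0$, $G(t,x,y)=0$, where

$$G(t,x,y)=\begin{pmatrix}Ap(t,y)-tx\\ y-p(t,y)-(b-A^Tx)\end{pmatrix} \tag{1.3}$$

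and $p(t,y)$ is taken block by block. Their convergence theorem for the whole primal sequence assumes a unique solution, and their rate requires strict complementarity and a nonsingularity condition.

For each $t>0$ the map $G(t,\cdot,\cdot)$ has exactly one zero $(x(t),y(t))$. We call $(x(t),v(t))$, with $v(t)=p(t,y(t))$, the *smoothing trajectory*. Which solutions does it select when those assumptions fail, and how much does degeneracy slow it down?

We show that degeneracy costs only logarithmic factors. Let $x^*$ be the element of $X^*$ of least norm. Let $v^*$ be the element of $Y^*$ whose largest block norm is least, whose second largest block norm is least subject to this, and so on. Then

$$\operatorname{dist}(x(t),X^*)=O(t),\qquad \|v(t)-v^*\|=O\Big(t\ln\frac1t\Big),\qquad \|x(t)-x^*\|=O\Big(t\ln^2\frac1t\Big). \tag{1.4}$$

None of these orders can be improved.

The two limits are those suggested by earlier work. A Tikhonov term such as $tx$ is a standard way to select the least norm solution; see [19] for a regularized central path. Lexicographic minimax points go back to Rice [11], and Descloux [5] proved that best $\ell_p$ approximations converge to them. For scalar data, Egger and Huotari [6] obtained the rate $O(1/p)$. Cominetti and San Martín [4] proved a first order expansion of the exponential penalty trajectory in linear programming. For classes of nonlinear convex programs, Alvarez [1] and Champion [3] proved convergence of such trajectories, without rates of the form (1.4).

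The rates are the main new point. The first estimate in (1.4) rests on the Lipschitz type error bound for sums of norms found by Tseng [15]; see also [7,20]. No such bound holds for $Y^*$, which is defined by convex quadratic inequalities that may have no interior solution. The error bounds of Wang and Pang [17], Sturm [14] and, most recently, Yi, Li and Pong [18] give only $\operatorname{dist}(v(t),Y^*)=O(t^{1/2^k})$, where $k$ is a degree of singularity that can grow with the size of the problem. Central paths do suffer such a loss; see [13] and Example 4. We know of no earlier dual rate for this trajectory that avoids it.

In Section 2 we describe the trajectory and the points $x^*$, $v^*$. Section 3 contains the main lemma. In Section 4 we prove (1.4), together with a version for approximate zeros of $G$. In Section 5 we determine when the logarithms appear. Section 6 gives examples, and Section 7 concludes the paper.

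We use the following notation. For an index set $D$, the vector $z_D$ consists of the blocks $z_i$, $i\in D$. We write $a_+=\max\{a,0\}$, $\ln_+a=(\ln a)_+$ and

$$\ell=\ln(1/t).$$

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(A,b)$ and may change from line to line. Estimates involving $t$ hold for all sufficiently small $t>0$. The relation $\varphi\asymp\psi$ means $c\psi\le\varphi\le C\psi$. We call $\|(Qu-h)_+\|$ the *violation* at $u$ of the linear system $Qz\le h$, an equation being counted as two inequalities.

**Lemma 1.1** (Hoffman [8]). *For each matrix $Q$ there is a constant $\kappa$, independent of $h$, such that if $Qz\le h$ is consistent, then every $u$ lies within $\kappa\|(Qu-h)_+\|$ of a solution.*

By Farkas' lemma, the violation of a fixed inconsistent system is bounded away from zero. Only finitely many matrices $Q$ will occur for given $(A,b)$.

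## 2. The trajectory and two distinguished solutions

**Lemma 2.1.** *For each $t>0$, the equation $G(t,x,y)=0$ has exactly one solution.*

**Proof.** The Jacobian of $G(t,\cdot,\cdot)$ is everywhere nonsingular [9, Lemma 5.1]. Since $p$ is bounded, a bound on $G$ gives a bound on $x$ and then on $y$. So the map is proper, and Hadamard's global inverse theorem applies. ∎

Given $t$ and $y$, we always write

$$v_i=p(t,y_i),\qquad \omega_i=q(t,y_i)-1,\qquad \sigma_i=1-\|v_i\|.$$

We call $\omega_i$ the *weight* of block $i$. Since $y_i-v_i=\omega_iv_i$, the equation $G=0$ reads

$$Av=tx,\qquad r_i(x)=\omega_iv_i,\quad i=1,\dots,m. \tag{2.1}$$

**Lemma 2.2.** *For $0<t\le\frac12$ and any $y$, we have $\omega_i>0$, $\sigma_i>0$ and*

(i) $\omega_i\sigma_i\le2t^2$;

(ii) $|\sigma_i-t\ln_+(t/\omega_i)|\le2t$;

(iii) $\sigma_i\ge te^{-\omega_i/t}/(1+\omega_i)$;

(iv) $\sigma_i\le3t^2$ *if* $\omega_i\ge t\ell$.

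**Proof.** Drop the index $i$. Put $h=\sqrt{\|y\|^2+t^2}$, $\alpha=\omega/t$, $\beta=(q-h)/t$ and $\gamma=h-\|y\|$. The definition of $q$ gives

$$e^{-\alpha}+e^{-\beta}=1,\qquad (1+\omega)\sigma=t\beta+\gamma,\qquad 0<\gamma\le\min\{t,\,t^2/h\}.$$

Hence $\alpha,\beta>0$ and $e^{-\alpha}\le\beta\le1/(e^\alpha-1)\le1/\alpha$. This proves (iii).

Note that $\omega\ge t\ln2$ if and only if $h\ge1$. If $h\ge1$, then $\gamma\le t^2$, and otherwise $\omega\gamma\le t^2$. Together with $\alpha\beta\le1$, this proves (i). If $\omega\ge t\ell$, then $h\ge1$ and $\beta\le t/(1-t)\le 2t$, which proves (iv).

For $\omega\ge t$, (ii) follows from (i). For $\omega<t$ we have $\alpha/2\le e^{-\beta}\le\alpha$, so $0\le\beta-\ln(1/\alpha)\le\ln2$. Also $|\sigma-t\beta|=|\gamma-\omega\sigma|\le t$. Thus (ii) holds. ∎

It follows from (ii) that

$$\omega_j\ge t^2\omega_i\quad\Longrightarrow\quad\|v_j\|\ge\|v_i\|-2t\ell-4t. \tag{2.2}$$

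Let

$$L=\{v:\ Av=0,\ b^Tv=f^*\},\qquad L_0=\{z:\ Az=0,\ b^Tz=0\}.$$

**Definition 2.1.** Let $\theta(v)$ list $\|v_1\|,\dots,\|v_m\|$ in nonincreasing order. The *strict center* $v^*$ is the lexicographic minimizer of $\theta$ over $Y^*$.

**Lemma 2.3.** *The strict center exists and is unique. If $D$ is a proper subset of $\{1,\dots,m\}$, $w\in L$ and $w_D=v^*_D$, then*

$$\max_{i\notin D}\|w_i\|\ge\max_{i\notin D}\|v_i^*\|. \tag{2.3}$$

**Proof.** Minimizing the continuous components of $\theta$ successively over the compact set $Y^*$ gives a minimizer $v^*$. It is also a minimizer over $L$, because each point of $L\setminus Y^*$ has a block of norm greater than 1.

Let $\rho$ be the right side of (2.3). If (2.3) failed, then $w$ and $v^*$ would have the same blocks of norm greater than $\rho$, and $w$ would have fewer blocks of norm $\rho$. This contradicts minimality.

Suppose that $w\ne v^*$ is another minimizer, and let $D=\{i:w_i=v_i^*\}$. By symmetry, equality holds in (2.3). Then $(w+v^*)/2$ violates (2.3), by strict convexity of the ball. ∎

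Since $f(x)-f^*=\sum_i(\|r_i(x)\|-v_i^{*T}r_i(x))$, the primal solution set is the polytope

$$X^*=\{x:\ r_i(x)\in\mathbb R_+v_i^*\ (i\in E),\ \ r_i(x)=0\ (i\notin E)\},\qquad E=\{i:\|v_i^*\|=1\}. \tag{2.4}$$

Let $x^*$ be its element of least norm, and put

$$S=\{i:r_i(x^*)\ne0\}\subseteq E,\qquad u=v-v^*.$$

For $i\in E$ define $\mu_i=-v_i^{*T}u_i/t$. Then $t\mu_i=\frac12(1-\|v_i\|^2)+\frac12\|u_i\|^2$, so

$$\tfrac12\sigma_i+\tfrac12\|u_i\|^2\le t\mu_i\le\sigma_i+\tfrac12\|u_i\|^2,\qquad i\in E. \tag{2.5}$$

## 3. A lemma on weighted orthogonality

By (2.1), the vector with blocks $\omega_iv_i$ is orthogonal to $L_0$ on the trajectory. We use this to estimate the blocks of $u$ one at a time, in order of decreasing weight. Ordering by weights is also the idea behind the layered least squares steps of Vavasis and Ye [16].

Testing the orthogonality against an arbitrary $z\in L_0$ within distance $\varepsilon$ of $u$ loses a square root at each step. The choice of $z$ in the next proof avoids this loss.

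**Lemma 3.1.** *For each $\Gamma\ge1$ there is a constant $C=C(A,b,\Gamma)$ with the following property. Let $0<\varepsilon\le1$ and $\eta\ge0$. Let $\|v_i\|\le1$ and $\omega_i>0$ for all $i$, and put $u=v-v^*$. Let $D$ be an index set, and let $k$ have the largest weight among the indices outside $D$. Suppose that*

(a) $\|Au\|+|b^Tu|+\|u_D\|\le\Gamma\varepsilon$;

(b) $\big|\sum_i\omega_iv_i^Tz_i\big|\le\eta\|z\|$ *for all* $z\in L_0$;

(c) $\|v_j\|\ge\|v_j^*\|-\Gamma\varepsilon$ *for all $j$ in* $J=\{j\notin D:\ \omega_j\ge\varepsilon^2\omega_k\}$.

*Then $\|u_k\|^2\le C(\varepsilon^2+\eta/\omega_k)$.*

**Proof.** For $j\in J$, (c) gives

$$2v_j^{*T}u_j+\|u_j\|^2=\|v_j\|^2-\|v_j^*\|^2\ge-2\Gamma\varepsilon.$$

Consider the following linear system in $z$:

$$z\in L_0,\qquad z_D=0,\qquad v_j^{*T}z_j\ge-\tfrac12\|u_j\|^2\quad(j\in J).$$

It is satisfied by $z=0$, and its violation at $u$ is at most $C\varepsilon$. Only its right side depends on $u$. By Lemma 1.1, it has a solution $z$ with $\|z-u\|\le C\varepsilon$. In particular, $\|z\|\le C$. For $j\in J$,

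$$v_j^Tz_j=v_j^{*T}z_j+u_j^Tz_j\ge\tfrac12\|u_j\|^2-C\varepsilon\|u_j\|\ge\tfrac14\|u_j\|^2-C\varepsilon^2.$$

For $j\notin D\cup J$ we have $|\omega_jv_j^Tz_j|\le C\varepsilon^2\omega_k$. Since $k\in J$ and $\omega_j\le\omega_k$ outside $D$, (b) yields

$$\tfrac14\omega_k\|u_k\|^2\le C\varepsilon^2\omega_k+C\eta.\qquad∎$$

## 4. Convergence theorems

In this section $(x,y)$ is any point with

$$\eta:=\|G(t,x,y)\|\le t^3. \tag{4.1}$$

Thus $Av=tx+g$ and $\omega_iv_i=r_i(x)+g_i'$, where $\|g\|,\|g'\|\le\eta$. The constants do not depend on $(x,y)$.

**Lemma 4.1.** *We have $\|x\|\le C$, $\omega_i\le C$ and $\|Au\|+|b^Tu|\le Ct$. Condition* (b) *of Lemma 3.1 holds.*

**Proof.** By Lemma 2.2(i),

$$f(x)\le\sum_i\omega_i\|v_i\|^2+Ct^2=b^Tv-t\|x\|^2-g^Tx+v^Tg'+Ct^2\le b^Tv+Ct^2. \tag{4.2}$$

Since $v$ is bounded and $A$ has rank $n$, $x$ is bounded. Hence so is $\omega_i=\omega_i\|v_i\|+\omega_i\sigma_i$, and $Au=Av=O(t)$.

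Moreover, $b^Tv=r(x^*)^Tv+x^{*T}Av\le f^*+Ct$. With (4.2), this gives $|b^Tu|\le Ct$. Finally, for $z\in L_0$ we have $r(x)^Tz=0$, so $\sum_i\omega_iv_i^Tz_i=g'^Tz$. ∎

**Lemma 4.2.** *We have $\operatorname{dist}(x,X^*)\le Ct$, and*

$$\|u_S\|\le Ct,\qquad |x^{*T}(x-x^*)|\le Ct, \tag{4.3}$$

$$r_i(x)=\omega_iv_i^*+O(t)\quad(i\in E),\qquad r_i(x)=O(t)\quad(i\notin E). \tag{4.4}$$

**Proof.** For any $\bar x\in X^*$,

$$\sum_iu_i^T(\omega_iv_i-r_i(\bar x))=-(Au)^T(x-\bar x)+u^Tg'=-t\,x^T(x-\bar x)+O(t^3).$$

For $i\in E$ we have

$$u_i^Tv_i\ge\tfrac12\|u_i\|^2-\sigma_i,\qquad -u_i^Tr_i(\bar x)\ge\tfrac12\|r_i(\bar x)\|\,\|u_i\|^2.$$

For $i\notin E$ we have $r_i(\bar x)=0$ and $u_i^Tv_i\ge1-\|v_i^*\|-2\sigma_i$. Put

$$R(\bar x)=\sum_{i\in E}(\omega_i+\|r_i(\bar x)\|)\|u_i\|^2+\sum_{i\notin E}\omega_i.$$

Then Lemma 2.2(i) gives

$$cR(\bar x)\le Ct^2-t\,x^T(x-\bar x). \tag{4.5}$$

Let $\delta=\operatorname{dist}(x,X^*)$, and take $\bar x$ nearest to $x$. Lemma 1.1, applied to (2.4), and the boundedness of the weights give

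$$\delta\le C\Big(t^3+\sum_{i\in E}\omega_i\|u_i\|+\sum_{i\notin E}\omega_i\Big)\le C\big(t^3+R(\bar x)^{1/2}\big).$$

By (4.5), $\delta^2\le C(t^2+t\delta)$, so $\delta\le Ct$.

Since $x^{*T}(\bar x-x^*)\ge0$, we now have

$$x^T(x-x^*)\ge x^{*T}(x-x^*)\ge-Ct.$$

Inequality (4.5) with $x^*$ in place of $\bar x$ therefore gives $R(x^*)\le Ct^2$ and $x^T(x-x^*)\le Ct$. These imply (4.3) and (4.4). ∎

The next lemma uses Robinson's device [12] of splitting a complementarity system into finitely many linear systems.

**Lemma 4.3.** *Let $\Delta=\max_{i\in E}\min\{\omega_i,\mu_i\}$, with $\Delta=0$ if $E$ is empty. Then*

$$\|x-x^*\|\le C(t+\Delta).$$

**Proof.** Let $E_1=\{i\in E:\omega_i\le\mu_i\}$. Consider the linear system in $(x',z,\lambda)$

$$x'=Az,\qquad r_i(x')=0\quad(i\notin E),$$

$$r_i(x')=\lambda_iv_i^*,\quad\lambda_i\ge0,\quad v_i^{*T}z_i\le0\quad(i\in E),$$

$$\lambda_i=0\quad(i\in E_1),\qquad v_i^{*T}z_i=0\quad(i\in E\setminus E_1).$$

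Every solution has $x'\in X^*$, and for all $\bar x\in X^*$,

$$x'^T(\bar x-x')=z^T(r(x')-r(\bar x))=-\sum_{i\in E}\|r_i(\bar x)\|\,v_i^{*T}z_i\ge0.$$

Hence $x'=x^*$. By (4.4) and $A(u/t)=x+O(t^2)$, the violation at $(x,u/t,\omega_E)$ is at most $C(t+\Delta)$.

If the system is consistent, the claim follows from Lemma 1.1. If it is not, then $t+\Delta\ge c$, and the claim follows from the boundedness of $x$. ∎

**Theorem 4.1.** *Let $A$ have rank $n$. There are $C,t_0>0$ such that, for $0<t\le t_0$ and every $(x,y)$ satisfying* (4.1),

(i) $\operatorname{dist}(x,X^*)\le Ct$;

(ii) $\|v_i-v_i^*\|\le Ct\ln(1/t)$ *for every $i$ with* $\omega_i\ge\eta/t^2$;

(iii) $\|x-x^*\|\le Ct\ln^2(1/t)$.

**Proof.** Part (i) is in Lemma 4.2.

(ii) Put $\varepsilon=t\ell$, and number the blocks so that $\omega_1\ge\dots\ge\omega_m$. Suppose that $\omega_k\ge\eta/t^2$, and assume inductively that $\|u_D\|\le C\varepsilon$ for $D=\{1,\dots,k-1\}$.

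By Lemmas 4.1 and 1.1, there is $z\in L_0$ with $z_D=0$ and $\|z-u\|\le C\varepsilon$. Applying (2.3) to $w=v^*+z$ gives

$$\max_{i\ge k}\|v_i\|\ge\max_{i\ge k}\|v_i^*\|-C\varepsilon.$$

Let $j\ge k$ and $\omega_j\ge\varepsilon^2\omega_k$. Then $\omega_j\ge t^2\omega_i$ for all $i\ge k$, so (2.2) gives

$$\|v_j\|\ge\max_{i\ge k}\|v_i\|-6\varepsilon\ge\|v_j^*\|-C\varepsilon.$$

All hypotheses of Lemma 3.1 now hold, and $\eta/\omega_k\le t^2$. Hence $\|u_k\|\le C\varepsilon$. The induction has at most $m$ steps.

(iii) Let $i\in E$. If $\omega_i\ge t\ell$, then Lemma 2.2(iv) and (2.5) give $\mu_i\le3t+\|u_i\|^2/(2t)$. So in all cases

$$\min\{\omega_i,\mu_i\}\le\max\{t\ell,\ 3t+\|u_i\|^2/(2t)\}. \tag{4.6}$$

When $\omega_i\ge t\ell$ we also have $\omega_i\ge\eta/t^2$, so (ii) applies to block $i$. Thus $\Delta\le Ct\ell^2$, and Lemma 4.3 completes the proof. ∎

On the trajectory $\eta=0$, so (ii) covers every block.

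**Corollary 4.1.** *If $A$ has rank $n$, then $(x(t),v(t))\to(x^*,v^*)$ as $t\downarrow0$, and the estimates* (1.4) *hold.*

**Remark.** For fixed $t$, the damped Newton method with an Armijo search reaches (4.1) in finitely many steps, because $G(t,\cdot,\cdot)$ is proper and has a nonsingular Jacobian. Doing this for any sequence $t_k\downarrow0$ gives a primal sequence that converges to $x^*$ with error $O(t_k\ln^2(1/t_k))$, whether or not the solution is unique.

Recovering all of $v^*$ needs more accuracy. By Lemma 2.2(ii), the tolerance $\eta\le t^3e^{-2-1/t}$ suffices. An exponentially small tolerance is unavoidable in general. For $A=[1,1]$ and $b=0$ we have $v^*=0$, but the point $x=0$, $y=(\frac12,-\frac12)$ has $\eta=O(e^{-1/(2t)})$.

## 5. When the logarithms appear

From now on $(x,v)=(x(t),v(t))$. By Corollary 4.1, $u=O(t\ell)$. By Lemma 2.2(ii) and the boundedness of the weights, $t\ln\omega_i\to\|v_i^*\|-1$. Hence

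$$\omega_i\le e^{-c/t}\omega_j\quad\text{if }\|v_i^*\|<\|v_j^*\|. \tag{5.1}$$

If $Az=0$ and $z_S=0$, then $b^Tz=r(x^*)^Tz=0$. Therefore

$$\sum_i\omega_iv_i^Tz_i=0\quad\text{whenever }Az=0,\ z_S=0. \tag{5.2}$$

For $i\in E\setminus S$ we have $r_i(x^*)=0$ and $\|v_i\|\to1$, so

$$\omega_i\le C\|x-x^*\|\le Ct\ell^2,\qquad i\in E\setminus S. \tag{5.3}$$

**Definition 5.1.** A *level* is one of the numbers $\|v_i^*\|$. For $0\le\rho\le1$ put

$$J_\rho=\{i:\|v_i^*\|=\rho\},\qquad D_\rho=S\cup\{i:\|v_i^*\|>\rho\}.$$

For $D\supseteq D_\rho$, let $T_\rho(D)$ be the set of $j\in J_\rho$ for which the system

$$Az=0,\qquad z_D=0,\qquad v_i^{*T}z_i\le0\quad(i\in J_\rho) \tag{5.4}$$

has a solution with $v_j^{*T}z_j<0$. Write $T_\rho=T_\rho(D_\rho)$.

Note that $J_1=E$ and $D_1=S$. Once $x^*$ and $v^*$ are known, these sets can be found by linear programming.

**Lemma 5.1.** *Let $D\supseteq D_\rho$ and $j\in J_\rho$.*

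(i) *If $j\in T_\rho(D)$, then* $\omega_j\le Ct\ell\max_{i\in J_\rho\setminus D}\omega_i$.

(ii) *If $j\notin T_\rho(D)$, then* $|v_j^{*T}u_j|\le C\big(t+\|u_D\|+\max_{i\in J_\rho}(v_i^{*T}u_i)_+\big)$.

**Proof.** (i) Fix a solution $z$ of (5.4) with $v_j^{*T}z_j<0$. By (5.2) and (5.1),

$$0\le\omega_jv_j^{*T}z_j+C\sum_{i\in J_\rho\setminus D}\omega_i\|u_i\|+Ce^{-c/t}\omega_j.$$

Since $u=O(t\ell)$, the claim follows.

(ii) Apply Lemma 1.1 to (5.4) at the point $u$. Every solution of (5.4) has $v_j^{*T}z_j=0$. ∎

Part (i) and (5.3) give $\omega_j\le Ct^2\ell^3$ for $j\in T_1$. Hence, by Lemma 2.2(ii),

$$\sigma_j\ge\tfrac12t\ell,\qquad j\in T_1. \tag{5.5}$$

**Theorem 5.1.** *Let $A$ have rank $n$. If $T_\rho$ is empty for every level $\rho$, then $\|v(t)-v^*\|=O(t)$. Otherwise*

$$\|v(t)-v^*\|\asymp t\ln(1/t).$$

**Proof.** We first prove the lower bound. If $T_1\ne\emptyset$, it follows from (5.5). Let $j\in T_\rho$ with $\rho<1$. By Lemma 5.1(i), $\omega_j\le Ct\ell\,\omega_i$ for some $i\in J_\rho$. Both weights are less than $t$, so Lemma 2.2(ii) gives

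$$\|v_i\|-\|v_j\|\ge t\ln\frac1{Ct\ell}-4t\ge\tfrac12t\ell.$$

Since $\|v_i^*\|=\|v_j^*\|$, we get $\|u\|\ge ct\ell$.

Now suppose that all $T_\rho$ are empty. We treat the levels in decreasing order. By (4.3) and induction, we may assume that $u_{D_\rho}=O(t)$. Put $\nu_j=\|v_j\|-\rho$ for $j\in J_\rho$. We claim that

$$\nu_j\ge-Ct,\qquad j\in J_\rho. \tag{5.6}$$

This is trivial for $\rho=0$. For $\rho>0$ we have $\rho\nu_j=v_j^{*T}u_j+O(t^2\ell^2)$. By Lemma 5.1(ii), it is then enough to show that $\nu_j\le Ct$ for all $j\in J_\rho$. That is clear for $\rho=1$, so let $0<\rho<1$.

By Lemma 1.1, choose $z$ with $Az=0$, $z_{D_\rho}=0$ and $\|z-u\|\le Ct$. Then $v_j^Tz_j=\rho\nu_j+O(t)$ for $j\in J_\rho$. By Lemma 2.2(ii),

$$\omega_j=\vartheta_j\,te^{-(1-\rho)/t}e^{\nu_j/t},\qquad e^{-2}\le\vartheta_j\le e^2.$$

Divide (5.2) by $t^2e^{-(1-\rho)/t}$. The terms from lower levels tend to zero, so

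$$\sum_{j\in J_\rho}\vartheta_je^{\nu_j/t}\,(\rho\nu_j/t-C)\le1.$$

The function $s\mapsto e^s(\rho s-C)$ is bounded below and tends to $+\infty$ as $s\to+\infty$. Hence each $\nu_j/t$ is bounded above, and (5.6) follows.

Apply Lemma 3.1 with $\varepsilon=t$ and $\eta=0$ to the blocks of $J_\rho\setminus D_\rho$, in order of decreasing weight. Start from $D=D_\rho$ and add each block to $D$ after estimating it. By (5.1), the set $J$ in that lemma lies in $J_\rho$, so condition (c) follows from (5.6). Thus $u_{J_\rho}=O(t)$, which completes the induction. ∎

For the primal rate we need the multipliers of the least norm problem over the polytope (2.4). They form the nonempty polyhedron

$$Z=\{z:\ Az=x^*,\ \ v_i^{*T}z_i\le0\ (i\in E),\ \ v_i^{*T}z_i=0\ (i\in S)\}.$$

Let

$$W=\{i\in E\setminus S:\ v_i^{*T}z_i=0\ \text{ for all }z\in Z\}.$$

So $W$ is empty exactly when the least norm problem has a strictly complementary multiplier.

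**Theorem 5.2.** *Let $A$ have rank $n$. Exactly one of the following cases occurs.*

(i) *$W=\emptyset$. Then $\|x(t)-x^*\|=O(t)$.*

(ii) *$W\ne\emptyset$ and $T_1(S\cup W)=T_1$. Then $\|x(t)-x^*\|\asymp t\ln(1/t)$.*

(iii) *$T_1(S\cup W)\ne T_1$. Then $\|x(t)-x^*\|\asymp t\ln^2(1/t)$.*

**Proof.** The cases are exhaustive and exclusive, because $W=\emptyset$ implies $T_1(S\cup W)=T_1$. We begin with estimates for the three parts of $E$.

For $i\in S$ we have $\omega_i\ge\|r_i(x)\|\ge c$. By Lemma 2.2(i), (4.3) and (2.5),

$$\mu_i=O(t),\qquad i\in S. \tag{5.7}$$

Next, by convexity we can fix $z\in Z$ with $v_i^{*T}z_i<0$ for all $i\in E\setminus(S\cup W)$. Since $z^Tr(x^*)=0$, (4.4) and (4.3) give

$$\sum_{i\in E}\omega_iv_i^{*T}z_i=z^Tr(x)+O(t)=-x^{*T}(x-x^*)+O(t)=O(t).$$

Therefore

$$\omega_i=O(t),\qquad i\in E\setminus(S\cup W). \tag{5.8}$$

Finally, by (5.7), the violation at $u/t$ of the system defining $Z$ is at most $C(t+\|x-x^*\|)$. By Lemma 1.1,

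$$\mu_i\le C(t+\|x-x^*\|),\qquad i\in W. \tag{5.9}$$

Lemma 2.2(iii), (2.5) and Theorem 4.1(iii) now give $e^{-\omega_i/t}\le C\mu_i\le Ct\ell^2$ for $i\in W$. Hence

$$\omega_i\ge\tfrac12t\ell,\qquad i\in W. \tag{5.10}$$

(i) By (5.7) and (5.8), $\Delta=O(t)$. Apply Lemma 4.3.

(ii) The lower bound follows from (5.10) and (5.3). For the upper bound, Lemma 5.1(i) with $D=S\cup W$ and (5.8) give $\omega_j\le Ct^2\ell$ for $j\in T_1$. Lemma 5.1(ii) with $D=S$ gives $v_i^{*T}u_i=O(t)$ for $i\in E\setminus T_1$. By Lemma 1.1, there is $z$ with

$$Az=0,\qquad z_S=0,\qquad v_i^{*T}z_i=0\quad(i\in E\setminus T_1),\qquad\|z-u\|\le Ct.$$

Insert this $z$ in (5.2). Since $\|z\|=O(t\ell)$, the terms with $i\in T_1$ or $i\notin E$ are $O(t^3\ell^2)$. For $i\in E\setminus(S\cup T_1)$, (5.3) gives

$$\omega_iv_i^Tz_i=\omega_iu_i^Tz_i\ge\tfrac12\omega_i\|u_i\|^2-Ct^3\ell^2.$$

Thus $\omega_i\|u_i\|^2\le Ct^3\ell^2$ for all these indices. They include $W$, because $T_1=T_1(S\cup W)$ is disjoint from $W$.

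By (5.10), $\|u_i\|^2\le Ct^2\ell$ for $i\in W$. Now (4.6), (5.7) and (5.8) give $\Delta\le Ct\ell$, and Lemma 4.3 applies.

(iii) The upper bound is Theorem 4.1(iii). Since $T_1(S\cup W)\subseteq T_1$, there is $j\in T_1\setminus T_1(S\cup W)$. By (5.5), (2.5) and Lemma 5.1(ii),

$$\tfrac14t\ell\le t\mu_j\le C(t+\|u_W\|).$$

So some $i\in W$ has $\|u_i\|\ge ct\ell$. Then $\mu_i\ge ct\ell^2$ by (2.5), and (5.9) gives $\|x-x^*\|\ge ct\ell^2$. ∎

**Remark.** When $d=1$, all $T_\rho$ are empty. Indeed, a solution of (5.4) with a strict inequality would make $\theta(v^*+sz)$ lexicographically smaller than $\theta(v^*)$ for small $s>0$. The dual rate is then $O(t)$, in line with the scalar results of [4,6], and case (iii) of Theorem 5.2 cannot occur. The dual logarithm and the second primal logarithm are thus due to the curvature of the ball.

## 6. Examples

The first three examples show that the estimates (1.4) are sharp and that all cases of Theorems 5.1 and 5.2 occur. When $d=2$, a scalar term $|a|$ stands for $\|(a,0)\|$.

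**Example 1.** Let $n=m=1$ and $f(x)=\|(1,1-x)\|$. Then $X^*=\{1\}$, $v^*=(1,0)$ and $W=\emptyset$. If $v=(\alpha,\beta)$, then (2.1) gives $\beta=tx$ and $1-x=\beta/\alpha$. Hence $\operatorname{dist}(x(t),X^*)=(1+o(1))t$.

**Example 2.** Let $n=d=1$ and $f(x)=|x|+|1-x|$. Then $X^*=[0,1]$, $x^*=0$, $v^*=(1,1)$, $S=\{2\}$ and $Z=\{0\}$. Hence $W=\{1\}$ and $T_1=\emptyset$. So $|x(t)|\asymp t\ln(1/t)$ and $\|v(t)-v^*\|=O(t)$.

**Example 3.** Let $n=d=2$ and

$$f(x)=\|(x_1,x_2)\|+|1-x_1|+|x_2|+|1-x_2|.$$

Write $v_i=(v_{i1},v_{i2})$. The dual problem maximizes $v_{21}+v_{41}$ subject to

$$v_{11}=v_{21},\qquad v_{12}+v_{31}=v_{41},\qquad\|v_i\|\le1.$$

Its only solution has $v_i^*=(1,0)$ for all $i$. By (2.4), $X^*=[0,1]\times\{0\}$, so $x^*=0$ and $S=\{2,4\}$.

The set $Z$ is given by $z_{11}=z_{21}=z_{41}=0$ and $z_{31}=-z_{12}\le0$. Thus $W=\{1\}$, $T_1=\{3\}$ and $T_1(S\cup W)=\emptyset$. By Theorems 5.1 and 5.2,

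$$\|v(t)-v^*\|\asymp t\ln(1/t),\qquad\|x(t)-x^*\|\asymp t\ln^2(1/t).$$

**Example 4.** We compare the smoothing trajectory with the dual central path

$$v^c(\tau)=\operatorname{argmax}\Big\{b^Tv+\tau\sum_i\ln(1-\|v_i\|^2):\ Av=0\Big\},\qquad0<\tau<1,$$

on a chain of the kind used in [14,17]. Put $x_0=1$ and $x_{n+1}=0$, and let

$$f(x)=\sum_{j=0}^n\|(x_j,x_{j+1})\|+\sum_{j=1}^n|1-x_j|,\qquad m=2n+1.$$

Denote the dual blocks of the first sum by $(\alpha_j,\beta_j)$ and the first components of the others by $s_j$. The dual maximizes $\alpha_0+\sum_js_j$ subject to the norm bounds and

$$\beta_{j-1}+\alpha_j=s_j,\qquad j=1,\dots,n.$$

Its only solution has all blocks equal to $(1,0)$, and $X^*=\{0\}$.

For any feasible $w$, the optimality conditions for $v^c=v^c(\tau)$ and the concavity of $1-\|\cdot\|^2$ give

$$\sum_i\frac{1-\|w_i\|^2}{1-\|v_i^c\|^2}\le m+\frac{b^Tv^c-b^Tw}{\tau}. \tag{6.1}$$

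Taking $w=v^*$ shows that $f^*-b^Tv^c\le m\tau$. Next take

$$\alpha_0=1-\tau,\qquad\beta_j=\tau^{1/2^{j+1}}\ \ (0\le j<n),\qquad\beta_n=0,\qquad\alpha_j=1-\beta_{j-1}\ \ (1\le j\le n),$$

with all other blocks equal to $(1,0)$. This $w$ is feasible, $b^Tw=f^*-\tau$, and $1-\alpha_n^2-\beta_n^2\ge\tau^{1/2^n}$. By (6.1),

$$\|v^c(\tau)-v^*\|\ge\frac{\tau^{1/2^n}}{4n+4}.$$

On the smoothing trajectory, $x(t)=O(t)$ by Theorem 4.1(i). By (2.1), (4.2) and $b^Tv\le f(0)=f^*$, both the infeasibility $\|Av(t)\|$ and the gap $f^*-b^Tv(t)$ are $O(t^2)$. The corresponding barrier parameter is $\tau=t^2$. At this value the central path is at distance at least $t^{1/2^{n-1}}/(4n+4)$ from $v^*$. The smoothing trajectory is at distance $O(t\ln(1/t))$, for every $n$.

## 7. Conclusions

When $A$ has full row rank, the smoothing trajectory of [9] converges to the least norm primal solution and to the strict center of the dual solution set. The dual error is $O(t)$ or of exact order $t\ln(1/t)$. The primal error is $O(t)$ or of exact order $t\ln(1/t)$ or $t\ln^2(1/t)$. Linear inequalities at the limit determine the case, and the degree of singularity does not affect the power of $t$.

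The constants depend on the data and may be large. The results concern the trajectory and points satisfying (4.1). They make no assertion about the iterates of Algorithm 5.1 in [9], which are not required to satisfy (4.1).

## References

[1] F. Alvarez, Absolute minimizer in convex programming by exponential penalty, J. Convex Anal. 7 (2000) 197–202.

[2] K.D. Andersen, E. Christiansen, A.R. Conn, M.L. Overton, An efficient primal-dual interior-point method for minimizing a sum of Euclidean norms, SIAM J. Sci. Comput. 22 (2000) 243–262.

[3] T. Champion, Tubularity and asymptotic convergence of penalty trajectories in convex programming, SIAM J. Optim. 13 (2002) 212–227.

[4] R. Cominetti, J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Programming 67 (1994) 169–187.

[5] J. Descloux, Approximations in $L^p$ and Chebyshev approximations, J. Soc. Indust. Appl. Math. 11 (1963) 1017–1026.

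[6] A. Egger, R. Huotari, Rate of convergence of the discrete Pólya algorithm, J. Approx. Theory 60 (1990) 24–30.

[7] J. Fadili, T.T.A. Nghia, T.T.T. Tran, Sharp, strong and unique minimizers for low complexity robust recovery, arXiv:2111.05444.

[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[9] L. Qi, D. Sun, G. Zhou, A primal–dual algorithm for minimizing a sum of Euclidean norms, J. Comput. Appl. Math. 138 (2002) 127–150.

[10] L. Qi, G. Zhou, A smoothing Newton method for minimizing a sum of Euclidean norms, SIAM J. Optim. 11 (2000) 389–410.

[11] J.R. Rice, Tchebycheff approximation in a compact metric space, Bull. Amer. Math. Soc. 68 (1962) 405–410.

[12] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981) 206–214.

[13] S. Sremac, H.J. Woerdeman, H. Wolkowicz, Error bounds and singularity degree in semidefinite programming, SIAM J. Optim. 31 (2021) 812–836.

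[14] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.

[15] P. Tseng, Approximation accuracy, gradient methods, and error bound for structured convex optimization, Math. Program. 125 (2010) 263–295.

[16] S.A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Programming 74 (1996) 79–120.

[17] T. Wang, J.-S. Pang, Global error bounds for convex quadratic inequality systems, Optimization 31 (1994) 1–12.

[18] M. Yi, G. Li, T.K. Pong, Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997.

[19] Y.-B. Zhao, D. Li, Locating the least 2-norm solution of linear programs via a path-following method, SIAM J. Optim. 12 (2002) 893–912.

[20] Z. Zhou, A.M.-C. So, A unified approach to error bounds for structured convex optimization problems, Math. Program. 165 (2017) 689–728.
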